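# Golden Ratio is the only quadratic iterative Bayes estimate of success probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a triangle prior, the iterative Bayesian method of Sun (2012) estimates a success probability by $1/\phi$ after one success in one trial, where $\phi$ is the Golden Ratio. This paper asks whether any other sample leads to a number of the same kind. For $x$ successes in $n$ trials, the estimate is shown to be rational only when $x=n/2$, and a quadratic irrational only when $n=1$. Its algebraic degree is at least a constant times $n^{0.475}/\log n$, uniformly in $x\ne n/2$. Furthermore, for all but $O(n^{0.525})$ values of $x$ it cannot be expressed by radicals.

## 1. Introduction

Let $x$ be observed from the binomial model $B(n,p)$, $n\ge1$. The familiar estimates of $p$, such as $x/n$ and Laplace's $(x+1)/(n+2)$, are rational numbers.

A different estimate was proposed by Sun (2012). Take the triangle prior with mode $a$,

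$$\pi_a(p)=\begin{cases}2p/a,&0<p\le a,\\ 2(1-p)/(1-a),&a<p<1.\end{cases}$$

Exactly one $a\in(0,1)$ equals the resulting posterior mean. This is the iterative Bayes estimate $\hat p_{IB}(x)$. Sun showed that it is an algebraic number, that $\hat p_{IB}(x)+\hat p_{IB}(n-x)=1$, and that it equals $1/\phi$ when $n=x=1$. The same paper remarks, without proof, that all values other than $1/2$ are irrational. We are led to the following question:

*Is the Golden Ratio the first of a series of closed forms, or is it peculiar to a single trial?*

Related questions have been studied for other quantities. Nowakowski (2020) proved that a probability $p\neq1/2$ at which a binomial distribution function takes the value $1/2$ is irrational. Okamura and Otobe (2021) excluded a formula in radicals for the Cauchy MLE with 5, 6 or 7 observations; see Duff (2025) for Galois groups of likelihood equations with generic data. Our question concerns individual data, and the sample size is unbounded.

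The closest arithmetic work is that of Filaseta, Kumchev and Pasechnik (2007). They proved that most truncated binomial expansions are irreducible, using the expansion at $-1$, Newton polygons and primes in short intervals, and we borrow these tools. Our polynomials can be reducible, however, so the factor that vanishes at the estimate has to be studied directly. For this we use a Frobenius congruence, in the tradition of Dobrowolski (1979). A congruence of similar shape appears in Seki (2026) for truncations of the Catalan series. The use of Newton polygons for Galois groups follows Coleman (1987); see also Nguyen-Dang (2026).

The paper is arranged as follows. Section 2 studies the polynomial satisfied by the estimated odds. Section 3 proves Sun's remark and shows that $1/\phi$ and $1/\phi^2$ are the only quadratic values (Theorem 1). Section 4 bounds the degree from below (Theorem 2) and excludes radicals for almost all $x$ (Theorem 3). Section 5 describes what remains open. The proof of Theorem 3 is in the Appendix.

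## 2. The polynomial of the odds

By symmetry $\hat p_{IB}(n/2)=1/2$, and in all proofs we may assume $0\le x<n/2$. Put

$$\alpha=x+1,\qquad \beta=n-x+1,\qquad M=n+3,\qquad r=\frac{\hat p_{IB}(x)}{1-\hat p_{IB}(x)},$$

so that $\alpha<\beta$ and $\alpha+\beta=n+2$. Let $g\in\mathbb Z[z]$ be the primitive minimal polynomial of $r$, with positive leading coefficient. Its degree $d$ is also the degree of $\hat p_{IB}(x)$ over $\mathbb Q$. The letter $q$ always denotes a prime, and $v_q$ its valuation. Define

$$A(z)=\alpha(\alpha+1-\beta z),\qquad C(z)=\beta z\big((\beta+1)z-\alpha\big),$$

$$S(z)=\sum_{k=0}^{x}(\alpha-k)(\alpha+1-k)\binom Mk z^k,$$

$$zP(z)=S(z)-A(z)(1+z)^{n+1}.\tag{1}$$

Then $P\in\mathbb Z[z]$ has degree $n+1$, leading coefficient $\alpha\beta$ and constant term $-\alpha\beta$. It is the polynomial of Sun's Theorem 3, written in terms of the odds. The first lemma is also stated there in an equivalent form, and we include a short proof.

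**Lemma 1.** *$r$ is the only positive zero of $P$, and $\theta=\alpha+1-\beta r$ lies in $(0,1)$. In particular $r<1$ and $\alpha=\lfloor\beta r\rfloor$.*

*Proof.* Let $Y\sim Beta(\alpha,\beta)$. The posterior mean under $\pi_a$ equals $a$ exactly when

$$D(a)=E\Big[(a-Y)_+\frac Ya\Big]-E\Big[(Y-a)_+\frac{1-Y}{1-a}\Big]$$

vanishes, and $D$ is strictly increasing. With $U=E(a-Y)_+^2$ and $V=E(Y-a)_+^2$,

$$D(a)=a-EY-\frac Ua+\frac V{1-a}=\frac1a\Big(\frac V{1-a}+aEY-EY^2\Big).$$

Put $z=a/(1-a)$. Integrating $\Pr(Y>a)=\sum_{k\le x}\binom{n+1}ka^k(1-a)^{n+1-k}$ twice gives $(n+2)MV=S(z)/(1+z)^M$. Hence $(n+2)M\,D(a)=P(z)/(1+z)^{n+1}$, which proves the first assertion. Since $S(r)>0$, (1) gives $\theta>0$.

Now let $a=EY$, $\omega=\alpha/\beta$ and $\psi(y)=y^\alpha(1-y)^\beta$. Integration by parts shows that $U/V=\int_0^a\psi\big/\int_a^1\psi$. Therefore

$$\frac{U/a}{V/(1-a)}=\frac{\int_0^1(1-s)^\alpha(1+\omega s)^\beta\,ds}{\int_0^1(1+s/\omega)^\alpha(1-s)^\beta\,ds}>1,$$

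because $(1-s)^{1-\omega}(1+s/\omega)^\omega<1+\omega s$ by the arithmetic–geometric mean inequality. Thus $D(a)<0$, so $r>\alpha/\beta$ and $\theta<1$. ∎

We need two more forms of (1). First, for every integer $i\ge0$,

$$\sum_{k=0}^i(\alpha-k)(\alpha+1-k)\binom ikz^k=(1+z)^{i-2}\big[\alpha(\alpha+1)(1+z)^2-2\alpha iz(1+z)+i(i-1)z^2\big].\tag{2}$$

For $i=M$ the bracket equals $A+C$, so that

$$zP(z)=C(z)(1+z)^{n+1}-\sum_{k=\alpha+2}^{M}(\alpha-k)(\alpha+1-k)\binom Mkz^k.\tag{3}$$

Next, $S(z)$ is twice the coefficient of $t^x$ in $(1+zt)^M(1-t)^{-3}$. Writing $1+zt=(1-t)+(1+z)t$, we find

$$S(z)=\sum_{j=0}^xs_j(1+z)^j,\qquad s_j=2(-1)^{x-j}\binom nx\binom xj\kappa_j,\qquad \kappa_j=\prod_{i=1}^3\frac{n+i}{n+i-j}.\tag{4}$$

Here $1\le\kappa_j\le\kappa_x=\binom Mx/\binom nx<8$. In particular $|P(-1)|=2\binom nx$.

**Lemma 2.** *Every complex zero $z$ of $P$ satisfies $|z|<6$ and $|1+z|^{n+1}\le M^7\binom nx|z|^x$.*

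*Proof.* Suppose $y=|1+z|\ge5$. Then (4) gives $|S(z)|\le16\cdot2^n(1+y)^{n/2}\le16y^n$, whereas $|A(z)|\ge3\beta\ge6$. This contradicts (1). So $|1+z|<5$ and $|z|<6$.

Suppose $|z|\ge x/(\beta+1)$ and $|\alpha+1-\beta z|\ge1/2$. Then $\binom Mk|z|^k$ increases for $0\le k\le x$, and (1) gives $|1+z|^{n+1}\le16M^2\binom nx|z|^x$.

Otherwise $|z|\le(\alpha+2)/\beta\le 2$ and $|(\beta+1)z-\alpha|\ge1/2$. Then $\binom Mk|z|^k$ decreases for $k\ge\alpha+2$, so the sum in (3) has modulus at most $M^6\binom nx|z|^{x+3}$. Since $|C(z)|\ge|z|$ and $M\ge4$, the result follows. ∎

**Lemma 3.** *If $\mathfrak q$ is a prime ideal of $\mathbb Q(r)$ with $\operatorname{ord}_{\mathfrak q}r=-k<0$, then $\operatorname{ord}_{\mathfrak q}(\alpha\theta/2)\ge\beta k$. Consequently, if $r$ is not an algebraic integer, then*

$$2^\beta\le|\operatorname{Norm}(\alpha\theta)|\le(7\beta^2)^d.\tag{5}$$

*Proof.* We have $\alpha\theta/2=\tfrac12S(r)(1+r)^{-n-1}$, and $S/2\in\mathbb Z[z]$ has degree $x=n+1-\beta$. This gives the first assertion. It follows that $\alpha\theta$ is a nonzero algebraic integer, divisible by $\mathfrak q^\beta$ for each such $\mathfrak q$. The upper bound comes from $|z|<6$. ∎

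The last lemma is the main tool. It says that for many primes $q$, the Frobenius map acts on the zeros of $P$ as one and the same rational function $C/A$.

**Lemma 4.** *If $\beta<q\le n+2$, then*

$$zP(z)=(1+z)^{n+1-q}\big(C(z)-z^qA(z)\big)\quad\text{in }\mathbb F_q(z).\tag{6}$$

*Proof.* Let $i=M-q$, so $1\le i\le\alpha$. For $k\le x$ we have $\binom Mk\equiv\binom ik \pmod q$, and the term $k=\alpha$ in (2) vanishes. So $S\equiv(1+z)^{n+1-q}(A+C)$. Substitute this in (1) and use $(1+z)^q\equiv1+z^q$. ∎

We also record that

$$C(z)-zA(z)=Mz(\beta z-\alpha).\tag{7}$$

## 3. Rational and quadratic estimates

Suppose $d=1$. Since $0<r<1$, $r$ is not an integer, and (5) gives $2^\beta\le\alpha\theta<\beta$, which is absurd. So $r$ is irrational.

Suppose now that $d=2$ and $n\ge2$, so $\beta\ge3$. By Lemmas 1 and 2, the conjugate of $r$ is $-R$ with $0<R<6$. We derive a contradiction in four steps.

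**Step 1. The conjugate.** If $R>1$, every term of (4) has sign $(-1)^x$ at $z=-R$. By (1), $\beta$ is then even and

$$\alpha(\alpha+1+\beta R)(R-1)^{n+1}\le2\binom MxR^x<16\binom nxR^x.\tag{8}$$

We claim that

$$R<3\quad\text{if }\beta\le6.\tag{9}$$

Otherwise $\beta\in\{4,6\}$. Since $(R-1)^{n+1}/R^x$ increases with $R$, (8) then gives

$$\alpha(\alpha+1+3\beta)2^{\beta-1}\le\binom Mx(3/2)^x.$$

For $\beta=4$ the left side is at least 112 and the right side at most 63. For $\beta=6$, $\alpha\le4$, the corresponding bounds are 640 and 557. For $\beta=6$, $\alpha=5$, they are 3840 and 2506. This proves (9).

**Step 2. $r$ is an algebraic integer.** The number $\operatorname{Norm}\theta=\theta(\alpha+1+\beta R)$ is positive. It is less than $7\beta$, and less than $4\beta$ if $\beta\le6$.

Suppose $\operatorname{ord}_{\mathfrak q}r=-k<0$ for a prime ideal $\mathfrak q$ over $q$. Since $\operatorname{ord}_{\mathfrak q}\alpha\le2\log_2\alpha<\alpha+1\le\beta$, Lemma 3 shows that $\theta$ has positive order at every such $\mathfrak q$. Thus $\theta$ is an algebraic integer.

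If $q\nmid\alpha$, Lemma 3 gives $\operatorname{Norm}\theta\ge q^{\beta+v_q(2)}\ge2^{\beta+1}$.

If $q\mid\alpha$, then $\beta r=\alpha+1-\theta$ is a unit at $\mathfrak q$. So $k=\operatorname{ord}_{\mathfrak q}\beta$, whence $q\mid\beta$, $k\ge\operatorname{ord}_{\mathfrak q}q$ and $\alpha\le\beta-2$. Lemma 3 now gives $\operatorname{Norm}\theta\ge q^{\beta+v_q(2)-v_q(\alpha)}\ge2^{\beta+1}/\alpha$.

In both cases $\operatorname{Norm}\theta\ge2^{\beta+1}/(\beta-2)$. This is at least $4\beta$ for $3\le\beta\le6$ and at least $7\beta$ for $\beta\ge7$, a contradiction.

Hence $g(z)=z^2+cz-u$ with integers $u=rR\ge1$ and $c=R-r$. So $R>1$, and $\beta$ is even and at least 4. From $R<6$ and $g(1)>0$ we get $1\le u\le c\le5$. By (9), $\beta\ge8$ whenever $c\ge3$.

**Step 3. Eight pairs $(c,u)$ are excluded by size.** Let $c\ge3$, so that $\alpha(\alpha+1+\beta R)(R-1)>16$. We have $\binom nx\le(1+r)^nr^{-x}$ and $x/n\le\alpha/(n+2)<r/(1+r)$. Therefore (8) forces

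$$\eta=\log\frac{1+r}{R-1}+\frac r{1+r}\log\frac Rr>0.$$

The number $\eta$ depends only on $(c,u)$, and it is negative for the pairs in Table 1.

Table 1: Values of $\eta$

| $(c,u)$ | (3,1) | (4,1) | (4,2) | (4,3) | (5,1) | (5,2) | (5,3) | (5,4) |
|---|---|---|---|---|---|---|---|---|
| $\eta$ | −0.014 | −0.411 | −0.156 | −0.021 | −0.725 | −0.435 | −0.264 | −0.152 |

There remain the pairs with $u=c$, and the pairs $(2,1)$ and $(3,2)$. For all of them $r\ge\sqrt2-1$.

**Step 4. The remaining pairs are excluded by Lemma 4.** Call a prime $q\in(\beta,\alpha+\beta]$ *good* if $q\nmid u(c+u-1)(c^2+4u)$. For such $q$, the element $1+z$ is invertible in $\mathbb F_q[z]/(g)$, so $C=z^qA$ in this ring by (6).

Since $g$ is separable modulo $q$, either $z^q=z$ or $z^q=-c-z$. In the first case (7) gives $M\big(\beta u-(c\beta+\alpha)z\big)=0$. This is impossible, since $q<M<2q$ and $q\nmid\beta u$. So $C+(c+z)A=0$, that is, $q$ divides both

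$$X_0=u\beta(\beta+1-\alpha)+c\alpha(\alpha+1),\qquad X_1=c\beta(\beta+1)+\alpha(\beta-\alpha-1).$$

Every good prime therefore divides

$$L=(cX_0-uX_1)/\alpha=(c^2+u)(\alpha+1)-u(c+1)\beta.$$

By Nagura (1952), there is a prime between $y$ and $6y/5$ for each integer $y\ge25$. So $(\beta,\alpha+\beta]$ contains a prime $q$ when $\beta\ge26$. The same holds for even $\beta$ with $4\le\beta\le24$: take $q=11,17,23,29$ for $\beta=8,14,20,24$, and $q=\beta+1$ otherwise.

*Case $u=c$.* If $(c,\beta)=(1,4)$, then $\alpha=2$ and $r=1/\phi$. Equation (1) would read $6+14r=(6-8r)(1+r)^5$, but the two sides are approximately 14.65 and 11.71. In every other case $q$ is good and $q\nmid c(c+1)$, since $q\ge11$ when $c\ge3$. As $L=c(c+1)(\alpha+1-\beta)$, we obtain $\alpha=\beta-1$, and hence $\beta<1/(1-r)$. This means $\beta<4$ for $c\le2$ and $\beta<7$ for $c\ge3$, a contradiction.

*Case $(2,1)$.* Here $q$ is good and $L=5(\alpha+1)-3\beta=5\theta-(0.928\ldots)\beta$. So $|L|<\beta<q$, and $L=0$. Then $10\mid\beta$, which makes $L<0$, a contradiction.

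*Case $(3,2)$.* Here $\beta\ge8$ and $L=11(\alpha+1)-8\beta=11\theta-(1.822\ldots)\beta$. So $0<|L|<2\beta$, and there is at most one good prime. Every prime of the interval except 17 is good. For $\beta=8,12,14$, the good primes $11,13,19$ do not divide $L=-9,-19,-24$ respectively. For all other $\beta$ there are two good primes:

- $11,13$ for $\beta=10$;
- $19,23$ for $\beta=16,18$;
- $23,29$ for $\beta=20,22$;
- $29,31$ for $\beta=24$;
- for $\beta\ge26$, apply Nagura's theorem twice, using $\alpha>0.44\beta$.

Every case is contradictory, and we have proved

**Theorem 1.** *Let $n\ge1$ and $0\le x\le n$.*

**(1).** *$\hat p_{IB}(x)$ is rational if and only if $x=n/2$.*

**(2).** *$\hat p_{IB}(x)$ is a quadratic irrational if and only if $n=1$. Thus $1/\phi$ and $1-1/\phi=1/\phi^2$ are the only quadratic irrational values.*

## 4. Degree and radicals for many trials

We use the following two results. All implied constants below are absolute.

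- (Dimitrov, 2019, Theorem 1.) An algebraic integer of degree $d>1$ which is not a root of unity has a conjugate of modulus at least $2^{1/(4d)}$.
- (Baker, Harman and Pintz, 2001, concluding estimate.) For large $y$, the interval $(y,y+y^{0.525}]$ contains $\gg y^{0.525}/\log y$ primes.

Let $n$ be large. If $r$ is not an algebraic integer, (5) already gives $d\gg n/\log n$. So assume that $g$ is monic.

Applying Dimitrov's theorem to $1+r$, and then Lemma 2, we get

$$\frac{(n+1)\log2}{4d}\le7\log M+x\log(6n).$$

Hence $d\gg n/((x+1)\log n)$.

This bound is weak for large $x$. Suppose $x\ge4n^{0.525}$. We show that $d\gg x/\log n$, and for this we may assume $d\le x/2$. Let $\Pi$ be the product of the primes in $(\beta,n-d]$. This interval has length at least $x/2-1$, so $\log\Pi\gg x$.

Let $q\mid\Pi$. Then $q$ divides $P(-1)=\pm2\binom nx$ exactly once. If $q$ divided $g(-1)$, the cofactor $P/g\in\mathbb Z[z]$ would not vanish at $-1$ modulo $q$. By (6), $(1+z)^{n+1-q}$ would then divide $g$ modulo $q$, although $n+1-q>d$. So $1+r$ is invertible in $\mathbb Z[r]/(q)$, and (6) gives $C(r)\equiv r^qA(r)$. Consequently the element

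$$\gamma=A(r)^d\,g\big(C(r)/A(r)\big)\in\mathbb Z[r]$$

satisfies

$$\gamma\equiv A(r)^dg(r^q)\equiv A(r)^dg(r)^q=0\pmod q.$$

By (7) and Lemma 1, $C(r)/A(r)>r$. Since $r$ is the only positive zero of $g$, we have $\gamma\ne0$. Thus $\gamma/\Pi$ is a nonzero algebraic integer, and one of its conjugates has modulus at least 1.

On the other hand, by Lemma 2 each conjugate of $\gamma$ has modulus at most

$$\max_{|z|\le6}\big(|C(z)|+6|A(z)|\big)^d\le(100\beta^2)^d.$$

So $d\log(100\beta^2)\ge\log\Pi\gg x$. This establishes

**Theorem 2.** *There is an absolute constant $c_0>0$ such that for all large $n$ and all $x\ne n/2$, with $m=\min(x,n-x)$, the degree $d$ of $\hat p_{IB}(x)$ satisfies*

$$d\ge\frac{c_0\,n}{(m+1)\log n},\qquad\text{and also}\qquad d\ge\frac{c_0\,m}{\log n}\quad\text{if } m\ge4n^{0.525}.$$

*In particular $d\gg n^{0.475}/\log n$. So only finitely many pairs $(n,x)$ with $x\ne n/2$ give an estimate of any prescribed degree.*

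A number of large degree, such as $2^{1/n}$, may still have a closed form. The next result excludes this for almost every outcome.

**Theorem 3.** *For all sufficiently large $n$, if $x\ne n/2$ and $\min(x,n-x)\ge4n^{0.525}$, then $\hat p_{IB}(x)$ cannot be expressed by radicals over $\mathbb Q$.*

The Appendix contains the proof.

**Remark.** Exact degree

Always $d\le n+1$, and equality holds when $n$ is even and $\binom nx$ is odd. Indeed, $\alpha$ and $\beta$ are then odd, so $P\equiv(1+z)^{n+1}\pmod2$ by (1). Also $P(-1)\equiv2\pmod4$, so Eisenstein's criterion applies.

However, $P$ need not be irreducible. For $n=4$, $x=1$ it vanishes at $-2$, and $b=\hat p_{IB}(3)\approx0.639$ is given by $b+1/b=(7+\sqrt{113})/8$.

## 5. Discussion

The Golden Ratio estimate is an isolated phenomenon. No experiment with more than one trial gives a quadratic irrational, and most outcomes of a long experiment give a number with no expression in radicals.

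Sun observed that the negative binomial estimates coincide with binomial ones, so the theorems cover that model too. For example, the geometric estimate after $x$ successes has degree $\gg x/\log x$ for large $x$.

We have not determined the exact degree in general, and we have not computed how large $n$ must be in Theorems 2 and 3. Theorem 3 also leaves out the outcomes within $4n^{0.525}$ of $0$ or $n$, for which we prove only that the degree is large.

## Appendix  Proof of Theorem 3

We show that $|g(-1)|$ is large, and then that a solvable Galois group would allow it only a few prime divisors. The second part rests on the following lemma.

**Lemma 5.** *Let $G$ be a solvable transitive group on $d\ge2$ points.*

**(1).** *$|G|$ has $O(\log^2d)$ prime divisors.*

**(2).** *As $I$ ranges over the subgroups of $G$ with at most $K$ orbits of length greater than one, the number of points moved by $I$ takes at most $(1+2\log_2d)^K$ values.*

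*Proof.* Choose a maximal chain of $G$-invariant partitions, with block sizes $1=b_0<\dots<b_s=d$. The stabilizer of a block of level $i$ acts primitively on its sub-blocks of level $i-1$. Solvable primitive groups are affine (see Dixon and Mortimer, 1996). So $b_i/b_{i-1}=\lambda_i^{k_i}$ with $\lambda_i$ prime, and the action is through a subgroup of $AGL(k_i,\lambda_i)$. Note that $\sum k_i\le\log_2d$.

The group $G$ embeds in the iterated wreath product of these affine groups. Every prime divisor of $|G|$ therefore divides $\prod|AGL(k_i,\lambda_i)|\le d^{1+\log_2d}$. This proves (1).

For an $I$-invariant block $\Delta$ of level $i\ge1$, let $\Delta^*$ be the union of its sub-blocks of level $i-1$ that are not $I$-invariant. The invariant sub-blocks form an affine subspace or the empty set. Hence, over all $I$ and $\Delta$, the size $|\Delta^*|$ has at most $\sum(k_i+1)\le2\log_2d$ possible nonzero values.

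Every block containing an invariant block is invariant. So no fixed point of $I$ lies in any $\Delta^*$. A moved point lies in exactly one $\Delta^*$, namely that of the smallest invariant block containing it. Each nonempty $\Delta^*$ is $I$-invariant, so at most $K$ of them are nonempty. This proves (2). ∎

Now let $4n^{0.525}\le x<n/2$ with $n$ large, and put $w=|g(-1)|$, a divisor of $2\binom nx$.

**1. $w$ is large.** Write $P=gf$ with $f\in\mathbb Z[z]$. The leading and constant coefficients of $f$ divide $\alpha\beta$, which is at most $M^2$. Multiplying the inequality of Lemma 2 over the zeros of $f$ gives

$$|f(-1)|\le M^{11}\binom nx^{1-d/(n+1)}.$$

Since $\binom nx\ge2^x$, Theorem 2 yields

$$\log w\ge\frac{dx\log2}{n+1}-11\log M\gg\frac{n^{0.05}}{\log n}.\tag{10}$$

Suppose from now on that $r$ is expressible by radicals, so that the Galois group $G$ of $g$ is solvable. Call a prime $q\mid w$ *regular* if

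$$q>n^{0.01}\qquad\text{and}\qquad q\nmid\alpha(\alpha+1)\beta(n+1)(n+2)(n+3)\,|G|.$$

By Lemma 5(1), $w$ has $O(n^{0.01})$ other prime divisors.

Fix a regular $q$. We may assume $q>100$. Every prime power dividing $\binom nx$ is at most $n$, so $1\le v_q(w)\le v_q\binom nx\le99$. Extend $v_q$ to a valuation $v$ of $\overline{\mathbb Q}$. All zeros of $P$ are $v$-integral, since $q\nmid\alpha\beta$.

**2. Multiple zeros modulo $q$.** Write $n=qn_1+n_0$ and $x=qx_1+x_0$, with $0\le n_0\le q-4$ and $0\le x_0<q$. By Lucas' theorem,

$$\binom M{qk_1+k_0}\equiv\binom{n_1}{k_1}\binom{n_0+3}{k_0}\pmod q\qquad(0\le k_0<q).$$

Group the terms of $S$ according to $k_1$. By (2), a complete group contributes $\binom{n_1}{k_1}z^{qk_1}(1+z)^{n_0+1}(A+C)$ modulo $q$.

The same formula holds for the last group, $k_1=x_1$. If $x_0>n_0$, the missing terms with $k_0\le n_0+3$ have $k\in\{\alpha,\alpha+1\}$, and they vanish. If $x_0\le n_0$, then $q\mid\binom nx$ forces $q\mid\binom{n_1}{x_1}$, and the whole group vanishes. Hence, for some $H\in\mathbb F_q[z]$,

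$$zP(z)\equiv(1+z)^{n_0+1}\big[(A+C)H(z^q)-A\,(1+z^q)^{n_1}\big].$$

Let $z_0\ne-1$ be a multiple zero of $P$ in $\overline{\mathbb F}_q$. The bracket and its derivative vanish at $z_0$, so $z_0$ is a zero of $C'A-CA'$. This polynomial has degree at most 2 and constant term $-\alpha^2\beta(\alpha+1)\ne0$. So there are at most two such $z_0$, and $A$, $C$ are linearly independent modulo $q$.

Modulo $(z-z_0)^q$, the bracket equals $(A+C)H(z_0^q)-A(1+z_0^q)^{n_1}$, a nonzero polynomial of degree at most 2. So $z_0$ is a double zero. Thus at most four zeros of $P$ reduce to multiple zeros different from $-1$.

**3. Zeros congruent to $-1$.** Consider the Newton polygon at $q$ of

$$(y-1)P(y-1)=\sum_{j=0}^xs_jy^j-\alpha My^{n+1}+\alpha\beta y^{n+2}.$$

Since $\sum s_j=\alpha(\alpha+1)$ is prime to $q$, the descending part of the polygon ends at an index at most $x$. Its total height is $v(s_0)\le99$.

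Let $j>0$ be a vertex of this part, so that $v(s_j)<v(s_i)$ for all $i<j$. Comparison with $s_0$ in (4) shows that $q\mid(n+1-j)(n+2-j)(n+3-j)$, and hence $q\nmid j$. Moreover

$$\frac{s_j}{s_{j-1}}=-\frac{(x-j+1)(n+4-j)}{j(n+1-j)}$$

has negative valuation. Therefore $j\equiv n+1\pmod q$.

Every descending edge after the first thus has length divisible by $q$ and height less than $q$. The corresponding valuations $v(1+z)$ have denominator divisible by $q$. No zero of $g$ can have such a valuation, because the ramification index in its splitting field divides $|G|$.

Let the first edge have length $\ell$ and height $h$, and let $t$ be the number of zeros of $g$ with $v(1+z)>0$. Each of these has $v(1+z)=h/\ell$. So

$$\ell=\frac{th}{v(w)},\qquad 1\le h\le99,\qquad 1\le v(w)\le99,\qquad q\mid n+1-\ell.\tag{11}$$

**4. Counting regular primes.** The inertia group $I\le G$ of $v$ permutes these $t$ zeros. The product of $1+z$ over one orbit lies in the inertia field, so its valuation is a positive integer. Hence the $t$ zeros form at most $v(w)\le99$ orbits.

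Since $I$ acts trivially on residues, part 2 shows that it moves at most four other zeros. Thus $I$ has at most 101 orbits of length greater than one, and it moves between $t-99$ and $t+4$ zeros.

By Lemma 5(2), $t$ takes only $O(\log^{101}n)$ values as $q$ ranges over the regular primes. By (11), so does $\ell$. For each $\ell$, the integer $n+1-\ell\in[1,n]$ has fewer than 100 prime divisors exceeding $n^{0.01}$. So there are $O(\log^{101}n)$ regular primes.

Altogether $w$ has $O(n^{0.01})$ prime divisors, and each prime power dividing $w$ is at most $2n$. Hence $\log w=O(n^{0.01}\log n)$, which contradicts (10) for large $n$. ∎
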